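\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\title{Optimism, Pessimism and the Speed of\\ Internal no-Regret with Partial Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\mass}{mass}

\begin{document}
\maketitle

\begin{abstract}
In a game with partial monitoring, calibration gives strategies with small internal regret for every regular evaluation of the unobserved payoff, but with exponential constants. We determine which levels of regret can be reached in polynomially many stages for the Hurwicz evaluation, which puts weight $\alpha$ on the best payoff compatible with the signals and $1-\alpha$ on the worst.

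Let payoffs lie in $[0,1]$, and let $m$ bound the numbers of actions and signals and the Lipschitz constants of the best and worst payoffs. The threshold is exactly $\alpha(1-\alpha)$. The expected internal regret, summed over types, can be brought below $\alpha(1-\alpha)+\varepsilon$ in $(m/\varepsilon)^{O(1/\varepsilon)}$ stages, whereas any fixed level below $\alpha(1-\alpha)$ requires $\exp(m^{\Omega(1)})$ stages in some games. Thus, at a small fixed accuracy, pure optimism and pure pessimism need polynomially many stages and every proper mixture of them needs exponentially many.
\end{abstract}

\section*{Introduction}

A player who receives random signals, instead of observing his opponent, can at best learn a \emph{flag}: the law of the signal for each of his own actions. Different mixed actions of the opponent may produce the same flag. The player therefore only knows an interval that contains his payoff, and he has to decide how to evaluate it. Rustichini~\cite{Rustichini} used its lower end $W$ to define external regret. Lehrer and Solan~\cite{LS07} defined internal regret, by dividing the stages into \emph{types} according to the mixed action played, and later studied general response correspondences~\cite{LS16}. Perchet~\cite{Perchet10} used calibration to make the internal regret asymptotically smaller than $\varepsilon$ for every sufficiently regular evaluation. His theorem covers $W$, the upper end $O$ (the optimistic evaluation, which he also discusses) and the criterion $G_\alpha=\alpha O+(1-\alpha)W$ of Hurwicz~\cite{Hurwicz}.

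His strategy uses a grid of the set of flags, whose cardinality is exponential in the size of the game, and its constants deteriorate accordingly (\cite{Perchet10}, Remark 2.8). For the worst-case evaluation, Perchet~\cite{Perchet11} obtained the rate $n^{-1/3}$ and noted that it was unclear whether the dependence on the number of types could be removed. Lattimore~\cite{Lattimore} characterized the exponent of $n$ for external regret. In both papers the game is fixed.

\medskip
With full monitoring, grids are now known to be avoidable when the accuracy is fixed. This was discovered for swap regret by Dagan, Daskalakis, Fishelson and Golowich~\cite{DDFG} and by Peng and Rubinstein~\cite{PR}. It was extended to calibration by Peng~\cite{Peng}, by Fishelson, Golowich, Mohri and Schneider~\cite{FGMS} and by Fishelson and Mohri~\cite{FM}: on the simplex or the cube of dimension $d$, calibration takes $d^{O(1/\varepsilon)}$ stages. We refer to Tang~\cite{Tang} and the references therein for matching lower bounds. These, like the bound of Daskalakis, Farina, Golowich, Sandholm and Zhang~\cite{DFGSZ} for extensive-form games, become superpolynomial only when $\varepsilon$ goes to zero. One could therefore hope that, for the natural evaluations of a bounded payoff, Perchet's theorem holds with polynomial constants at every fixed accuracy.

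\medskip
We show that this is true for $W$ and for $O$, and false for every other $G_\alpha$. The result is stated in section~\ref{sec:model}. Payoffs lie in $[0,1]$, the size of a game includes the Lipschitz constants of $W$ and $O$, and the regret is summed over types and taken in expectation. Every level of regret above $\alpha(1-\alpha)$ can then be reached in polynomially many stages, while every level below it requires, in some games, a number of stages exponential in a power of the size.

The strategy is constructed in section~\ref{sec:upper}. Its pessimistic half is the scheme of \cite{DDFG,PR}. That scheme relies on the convexity of the benchmark in the flag, which fails for $O$, so the optimistic half uses a different reduction, running from short blocks of stages to long ones. The lower bound is proved in section~\ref{sec:lower}. It holds even if the signals do not depend on the player's action and he is told his opponent's action after each stage. The same construction shows that, even for $W$ and $O$, the number of stages cannot be polynomial in both the size and $1/\varepsilon$.

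\section{Internal regret and the Hurwicz evaluation}\label{sec:model}

\subsection{The game}
Players 1 and 2 have finite action sets $I$ and $J$, and $S$ is a finite set of signals. The payoff of Player~1 is $\rho:I\times J\to[0,1]$ and the law of his signal is $s:I\times J\to\Delta(S)$. Both are extended multilinearly. The flag of $y\in\Delta(J)$ is $\mathbf{s}(y)=(s(i,y))_{i\in I}$. The set of flags $\mathcal{S}=\mathbf{s}(\Delta(J))$ is seen as a subset of $\R^{I\times S}$, with the Euclidean norm $\|\cdot\|$. For $x\in\Delta(I)$, $\mu\in\mathcal{S}$ and $\alpha\in[0,1]$, let
\[
W(x,\mu)=\min_{y\in\mathbf{s}^{-1}(\mu)}\rho(x,y),\qquad
O(x,\mu)=\max_{y\in\mathbf{s}^{-1}(\mu)}\rho(x,y),
\]
\[
G_\alpha=\alpha O+(1-\alpha)W,\qquad
r(x,\mu)=\max_{x'\in\Delta(I)}G_\alpha(x',\mu)-G_\alpha(x,\mu).
\]
The function $W(x,\cdot)$ is convex and $O(x,\cdot)$ is concave.

\begin{definition}
A game has size at most $m\geq2$ if $|I|,|J|,|S|\leq m$ and if, for every $x\in\Delta(I)$, the functions $W(x,\cdot)$ and $O(x,\cdot)$ are $m$-Lipschitz on $\mathcal{S}$.
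\end{definition}

Every finite game has a finite size (see the proof of Corollary 3.2 in \cite{Perchet10}). The Lipschitz constant has to be counted, since two almost identical laws of signals make learning arbitrarily slow even in a $2\times2$ game.

\subsection{Internal regret}
A strategy $\sigma$ of Player~1 comes with a family $\{x(l)\in\Delta(I),\ l\in L\}$, where the set of types $L$ is finite or countable. At stage $n$ he chooses a type $l_n$, knowing his past types, actions and signals. Player~2, following a strategy $\tau$, chooses a flag $\mu_n\in\mathcal{S}$, knowing the whole past. Both choices may be random, and they are independent given the past. Then $i_n$ is drawn from $x(l_n)$, and the signal $s_n$ is drawn from the component $\mu_n^{i_n}$.

Let $N_n(l)=\{t\leq n: l_t=l\}$. When this set is not empty, $\overline{\imath}_n(l)\in\Delta(I)$ and $\overline{\mu}_n(l)\in\mathcal{S}$ denote the empirical action and the average flag on it. Sums over $l$ run over the types that have been used.

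\begin{definition}[Lehrer and Solan~\cite{LS07}, Perchet~\cite{Perchet10}]
The internal regret of type $l$ at stage $n$ is $\mathcal{R}_n(l)=r\big(\overline{\imath}_n(l),\overline{\mu}_n(l)\big)$.
\end{definition}

We study the total internal regret
\[
\mathcal{R}_n=\sum_{l}\frac{|N_n(l)|}{n}\,\mathcal{R}_n(l)\in[0,1].
\]
In words, this is what Player~1 believes he would gain per stage by changing his mixed action separately on each type. At a finite horizon the sum cannot be replaced by its largest term, which is at most $1/n$ if a new type is used at every stage.

By Theorem 2.6 and Proposition 3.1 of \cite{Perchet10}, for every $\varepsilon>0$ there is a strategy with finitely many types such that $\limsup_n\mathcal{R}_n\leq\varepsilon$ almost surely. Our result says how long this takes.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that the following holds for every $\alpha\in[0,1]$, every $\varepsilon\in(0,1/2]$ and every integer $D\geq2$.
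\begin{enumerate}
\item[i)] In every game of size at most $m$, Player~1 has a strategy $\sigma$, with finitely many types up to any given stage, such that for every $\tau$:
\[
\E_{\sigma,\tau}[\mathcal{R}_n]\leq\alpha(1-\alpha)+\varepsilon,\qquad\forall n\geq(m/\varepsilon)^{C/\varepsilon}.
\]
\item[ii)] There are a game of size at most $(D/\varepsilon)^C$ and a strategy $\tau$ such that for every $\sigma$:
\[
\E_{\sigma,\tau}[\mathcal{R}_n]\geq(1-\varepsilon)\,\alpha(1-\alpha),\qquad\forall n\leq2^D.
\]
\item[iii)] There are a game of size at most $D^C$ and a strategy $\tau$ such that for every $\sigma$:
\[
\E_{\sigma,\tau}[\mathcal{R}_n]\geq D^{-C},\qquad\forall n\leq2^D.
\]
\end{enumerate}
In ii) and iii), the signals do not depend on the action of Player~1, and $\tau$ plays the flags of a sequence of pure actions drawn before the game starts. Both bounds remain true if each of these actions is revealed after it has been played.
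\end{theorem}

\begin{remark}
The guarantee of \cite{Perchet10}, Remark 2.8, has the form
\[
\E\Big[\max_{l\in L}\frac{|N_n(l)|}{n}\big(\mathcal{R}_n(l)-\varepsilon'\big)\Big]\leq\frac{c}{\sqrt n},
\]
and it implies $\E[\mathcal{R}_n]\leq\varepsilon'+c|L|/\sqrt n$. Take $0<\alpha<1$ and the fixed accuracy $\varepsilon'=\alpha(1-\alpha)/4$. By ii) with $\varepsilon=1/2$, in some game of size polynomial in $D$ every strategy with this guarantee has $c|L|\geq\varepsilon'2^{D/2}$, whether or not it uses calibration.

Part iii) matters for $\alpha\in\{0,1\}$. It excludes any bound $O(m^an^{-b})$ with fixed $a,b>0$, although such a bound holds with full monitoring (Blum and Mansour~\cite{BM}).
\end{remark}

\section{Above the threshold: from external to internal regret}\label{sec:upper}

In this section we prove part i), and we begin with the idea. The pessimistic benchmark increases when a set of stages is split, and an algorithm without external regret earns on short blocks the benchmark of the long block that contains them. The optimistic payoff of an action increases when sets of stages are merged. We will gather, over many short blocks, all the stages assigned to the same action, and so earn on long blocks the benchmark of the short ones. In both cases the regrets of successive scales telescope. The constant $\alpha(1-\alpha)$ appears when the two procedures are mixed, provided that the pessimistic one works inside the types of the optimistic one.

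\subsection{Linearization}
Fix a game of size at most $m$ and let $\Lambda=3m^2$. We extend $W$, $O$, $G_\alpha$ and $r$ to the cone $\mathcal{C}=\R_+\mathcal{S}$ by positive homogeneity in the flag. Let $\mathbf{e}$ be the vector whose coordinates all equal $1/|I|$. Then $\mass(z)=\langle\mathbf{e},z\rangle$ equals $1$ on flags. For $z\in\mathcal{C}$ put
\[
V(z)=\max_{x\in\Delta(I)}W(x,z),\qquad U(z)=\max_{x\in\Delta(I)}O(x,z)=\max_{i\in I}O(i,z).
\]
Both lie in $[0,\mass(z)]$. Define the compact convex sets
\begin{align*}
\Theta&=\big\{\theta:\ \|\theta\|\leq\Lambda,\ \exists x\in\Delta(I),\ \forall j\in J,\ \langle\theta,\mathbf{s}(j)\rangle\leq\rho(x,j)\big\},\\
\Theta_i&=\big\{\theta:\ \|\theta\|\leq\Lambda,\ \forall j\in J,\ \langle\theta,\mathbf{s}(j)\rangle\geq\rho(i,j)\big\},\qquad i\in I.
\end{align*}
For each $\theta\in\Theta$ fix a corresponding mixed action $x_\theta$, so that $W(x_\theta,z)\geq\langle\theta,z\rangle$ on $\mathcal{C}$.

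\begin{lemma}\label{linear}
For every $z\in\mathcal{C}$,
\[
V(z)=\max_{\theta\in\Theta}\langle\theta,z\rangle\quad\mbox{and}\quad O(i,z)=\min_{\theta\in\Theta_i}\langle\theta,z\rangle.
\]
In particular $V$ is subadditive. Every $r(x,\cdot)$ is $2\Lambda$-Lipschitz on $\mathcal{C}$, and for $i\in I$ and $\theta\in\Theta$:
\begin{align}
r(i,z)&\leq\alpha\big(U(z)-O(i,z)\big)+(1-\alpha)V(z),\label{opt}\\
r(x_\theta,z)&\leq\alpha\big(\mass(z)-V(z)\big)+V(z)-\langle\theta,z\rangle.\label{pess}
\end{align}
\end{lemma}
\textbf{Proof: } Let $f$ be $W(x,\cdot)$ or $-O(x,\cdot)$, and let $\mu\in\mathcal{S}$. The function $z\mapsto\min_{\mu'\in\mathcal{S}}\{f(\mu')+m\|z-\mu'\|\}$ is convex and $m$-Lipschitz on $\R^{I\times S}$, and it equals $f$ on $\mathcal{S}$. Let $g$ be one of its subgradients at $\mu$, and put $\theta=g+(f(\mu)-\langle g,\mu\rangle)\mathbf{e}$. Then $\langle\theta,\cdot\rangle\leq f$ on $\mathcal{S}$, with equality at $\mu$, and
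\[
\|\theta\|\leq m+\big(1+m\sqrt{|I|}\big)\sqrt{|S|/|I|}\leq\Lambda.
\]
So $f$ is, on $\mathcal{C}$, a maximum of linear forms of norm at most $\Lambda$. This gives the Lipschitz bound. It also gives the two formulas, because $W(x,\mathbf{s}(j))\leq\rho(x,j)\leq O(x,\mathbf{s}(j))$.

Finally, $\max_xG_\alpha(x,z)\leq\alpha U(z)+(1-\alpha)V(z)$. Inequality (\ref{opt}) follows from $G_\alpha(i,z)\geq\alpha O(i,z)$. Inequality (\ref{pess}) follows from $U(z)\leq\mass(z)$ and $G_\alpha(x_\theta,z)\geq W(x_\theta,z)\geq\langle\theta,z\rangle$. $\hfill\Box$

\medskip
We will use online gradient ascent (Zinkevich~\cite{Zinkevich}) with estimated gradients, in the following standard form.

\begin{lemma}\label{gradient}
Let $X$ be a compact convex set of vectors of norm at most $R$. Let $(g_u,\widehat g_u)_{u\leq N}$ be vectors of norm at most $\beta$, adapted to a filtration $(\mathcal{F}_u)$, with $\E[\widehat g_u-g_u\,|\,\mathcal{F}_{u-1}]=0$. Fix $\theta_1\in X$ and let $\theta_{u+1}$ be the projection onto $X$ of $\theta_u+\frac{2R}{\beta\sqrt N}\widehat g_u$. Then
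\[
\E\Big[\max_{\theta\in X}\sum_{u\leq N}\langle\theta-\theta_u,g_u\rangle\Big]\leq4R\beta\sqrt N.
\]
\end{lemma}
\textbf{Proof: } Expanding $\|\theta_{u+1}-\theta\|^2$ and summing gives $\sum_u\langle\theta-\theta_u,\widehat g_u\rangle\leq2R\beta\sqrt N$ for every $\theta\in X$. The sum $\sum_u\langle\theta_u,g_u-\widehat g_u\rangle$ has mean zero. By orthogonality of martingale differences, $\E\|\sum_u(g_u-\widehat g_u)\|\leq2\beta\sqrt N$. $\hfill\Box$

\subsection{The strategy}
Let
\[
K=\lceil5/\varepsilon\rceil,\qquad M=(38K^3m^5)^2,\qquad T=M^{2K}.
\]
The strategy restarts every $T$ stages with new types, so we describe the first period. For $1\leq k\leq2K$, let $\mathcal{B}_k$ be the partition of $\{1,\dots,T\}$ into consecutive blocks of length $M^k$. The \emph{children} of a block of $\mathcal{B}_{k+1}$ are the $M$ blocks of $\mathcal{B}_k$ that it contains.

Every $x(l)$ will put weight at least $1/(K|I|)$ on each action. As in \cite{Perchet10}, the flag is estimated by
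\[
\widehat\mu_t=\left(\frac{\one\{i_t=i,\ s_t=s\}}{x(l_t)[i]}\right)_{i\in I,\,s\in S}.
\]
Given the past, $l_t$ and $\mu_t$, its mean is $\mu_t$. Both $\mu_t$ and $\widehat\mu_t$ have norm at most $mK$.

Before each stage $t$, Player~1 computes weights $p^k_t\in\Delta(I)$ for $K\leq k\leq2K$. For any block $B$, write
\[
z^k_i(B)=\sum_{t\in B}p^k_t(i)\,\mu_t\in\mathcal{C},\qquad\widehat z^k_i(B)=\sum_{t\in B}p^k_t(i)\,\widehat\mu_t.
\]
The weights $p^K_t$ are uniform. For each $K<k\leq2K$ he runs the following copies of the algorithm of Lemma~\ref{gradient}.
\begin{itemize}
\item[a)] For each $i\in I$ and each block of $\mathcal{B}_k$, there is a copy on $\Theta_i$. It makes one step per child $B$, with the vector $-\widehat z^k_i(B)$. Its current point during $B$ is denoted by $\theta^k_i(B)$.
\item[b)] For each $c\in I$ and each $B\in\mathcal{B}_{k-1}$, there is a copy on $\Delta(I)$. It makes one step per stage $t\in B$, with the vector $\big(p^{k-1}_t(c)\langle\theta^k_i(B),\widehat\mu_t\rangle\big)_{i\in I}$. Its current point at stage $t$ is denoted by $q^k_{t,c}$, and
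\[
p^k_t=\sum_{c\in I}p^{k-1}_t(c)\,q^k_{t,c}.
\]
\item[c)] For each $i\in I$, each $1\leq h\leq K$ and each block of $\mathcal{B}_{h+1}$, there is a copy on $\Theta$. It makes one step per child $B$, with the vector $\widehat z^k_i(B)$. Its current point during $B$ is denoted by $\vartheta^k_i(B)$.
\end{itemize}
The parameters $(R,\beta,N)$ are $(\Lambda,mK|B|,M)$ in a) and c), and $(1,m^{3/2}K\Lambda,|B|)$ in b). Every point used at stage $t$ depends only on earlier observations. Step a) is the usual dual treatment of a concave objective (see Agrawal and Devanur~\cite{AD}), step b) uses one learner per recommended action as in \cite{BM}, and step c) is the scheme of \cite{DDFG,PR}.

A \emph{slot} is a triple $\ell=(k,i,B)$ with $K<k\leq2K$ and $i\in I$. It has a weight $\omega_\ell$ and a mixed action $x_\ell$, and it is of one of two kinds:
\begin{itemize}
\item optimistic: $B\in\mathcal{B}_k$, $\omega_\ell=\alpha/K$ and $x_\ell=i$;
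\item pessimistic: $B\in\mathcal{B}_h$ with $1\leq h\leq K$, $\omega_\ell=(1-\alpha)/K^2$ and $x_\ell=x_{\vartheta^k_i(B)}$.
\end{itemize}
At stage $t$, Player~1 selects each slot $\ell=(k,i,B)$ such that $t\in B$ with probability $\omega_\ell\,p^k_t(i)$. These numbers sum to one. The type of the stage is the pair $l_t=(\ell,x_\ell)$, and
\[
x(l_t)=(1-1/K)\,x_\ell+\mathbf{u}/K,
\]
where $\mathbf{u}$ is uniform on $I$. Since $x_\ell$ is known before $B$ begins, a slot corresponds to a single type along any play. Player~1 has finitely many histories in a period, so finitely many types can occur in it.

\subsection{Analysis}
For $K\leq k\leq2K$ and $1\leq h\leq2K$, define
\[
P_k=\sum_{i,\,B\in\mathcal{B}_k}O\big(i,z^k_i(B)\big),\quad
Q_k=\sum_{i,\,B\in\mathcal{B}_k}U\big(z^k_i(B)\big),\quad
V_{k,h}=\sum_{i,\,B\in\mathcal{B}_h}V\big(z^k_i(B)\big).
\]
They all lie in $[0,T]$. For $h\leq K<k$, let $A_{k,h}=\sum_{i,\,B\in\mathcal{B}_h}\langle\vartheta^k_i(B),z^k_i(B)\rangle$. In words, $P_k$ and $A_{k,h}$ are what the optimist and the pessimist secure at one scale, and $Q_k$ and $V_{k,h}$ are their benchmarks.

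\begin{lemma}\label{telescope}
Let $\delta=12m^5K/\sqrt M$. For $1\leq h\leq K<k\leq2K$:
\[
\E[P_k]\geq\E[Q_{k-1}]-2\delta T\quad\mbox{and}\quad\E[A_{k,h}]\geq\E[V_{k,h+1}]-\delta T.
\]
\end{lemma}
\textbf{Proof: } We apply Lemma~\ref{gradient}, the true vectors being obtained by replacing $\widehat\mu_t$ with $\mu_t$. For fixed $k$ and $h$, its bounds add up to at most $4m^2K\Lambda T/\sqrt M$ over the copies of a), and likewise over those of c). Over the copies of b) they add up to at most $4m^{5/2}K\Lambda T/\sqrt M$, since $|B|\geq M$. Each of these totals is at most $\delta T$.

Step c) and the formula for $V$ in Lemma~\ref{linear} give the second inequality. For the first one, let
\[
Y=\sum_{i,\,B\in\mathcal{B}_{k-1}}\big\langle\theta^k_i(B),z^k_i(B)\big\rangle.
\]
Step a) and the formula for $O(i,\cdot)$ give $\E[Y]\leq\E[P_k]+\delta T$. By definition of $p^k_t$, $Y$ is also the total gain of the copies of b). For the copy indexed by $(c,B)$, the best fixed point gains
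\[
\max_{i\in I}\big\langle\theta^k_i(B),z^{k-1}_c(B)\big\rangle\geq\max_{i\in I}O\big(i,z^{k-1}_c(B)\big)=U\big(z^{k-1}_c(B)\big).
\]
Summing over $c$ and $B$ yields $\E[Y]\geq\E[Q_{k-1}]-\delta T$. $\hfill\Box$

\bigskip
\textbf{Proof of Theorem \ref{main} i): } For a slot $\ell=(k,i,B)$ write $z_\ell=z^k_i(B)$, and let $\widetilde R=\sum_\ell\omega_\ell\,r(x_\ell,z_\ell)$. Apply (\ref{opt}) to the optimistic slots and (\ref{pess}) to the pessimistic ones. With sums over $1\leq h\leq K<k\leq2K$, this gives
\begin{align*}
\widetilde R\leq{}&\frac{\alpha(1-\alpha)}{K^2}\sum_{k,h}\big(T+V_{k,k}-V_{k,h}\big)\\
&+\frac{\alpha^2}{K}\sum_k(Q_k-P_k)+\frac{1-\alpha}{K^2}\sum_{k,h}(V_{k,h}-A_{k,h}).
\end{align*}
Since $V$ is subadditive and $\mathcal{B}_h$ refines $\mathcal{B}_k$, we have $V_{k,k}\leq V_{k,h}$. By Lemma~\ref{telescope}, the other sums telescope:
\[
\E\sum_k(Q_k-P_k)\leq T+2K\delta T,\qquad\E\sum_h(V_{k,h}-A_{k,h})\leq T+K\delta T.
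\]
As $\alpha^2+1-\alpha\leq1$, we obtain
\begin{equation}\label{virtual}
\E[\widetilde R]\leq\big(\alpha(1-\alpha)+1/K+2\delta\big)T.
\end{equation}

It remains to compare $\widetilde R$ with the realized regret. Let $N_\ell$ be the set of stages where $\ell$ is selected, and put
\[
Z_\ell=\sum_{t\in N_\ell}\mu_t,\qquad X_\ell=\sum_{t\in N_\ell}\big(i_t-x(l_t)\big),
\]
where $i_t$ is seen as a vertex of $\Delta(I)$. For every flag $\mu$, the function $G_\alpha(\cdot,\mu)$ is $1$-Lipschitz for $\|\cdot\|_1$. Together with Lemma~\ref{linear} and homogeneity, this shows that the contribution of $\ell$ to $T\mathcal{R}_T$ is at most
\[
\omega_\ell\,r(x_\ell,z_\ell)+2\Lambda\|Z_\ell-\omega_\ell z_\ell\|+\|X_\ell\|_1+2|N_\ell|/K.
\]
Both $X_\ell$ and $Z_\ell-\omega_\ell z_\ell$ are sums of $|B|$ martingale differences, the latter because $l_t$ and $\mu_t$ are independent given the past. These differences have second moments at most $1$ and $m$ respectively. Hence $\E\|X_\ell\|_1$ and $\E\|Z_\ell-\omega_\ell z_\ell\|$ are at most $\sqrt{m|B|}\leq|B|\sqrt{m/M}$. The lengths $|B|$ of all slots add up to $K(K+1)|I|T\leq2K^2mT$. By (\ref{virtual}) and the choice of $M$,
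\[
\E[\mathcal{R}_T]\leq\alpha(1-\alpha)+\frac3K+\frac{24m^5K+14m^4K^2}{\sqrt M}\leq\alpha(1-\alpha)+\frac4K.
\]
The same bound holds on each complete period, conditionally on the previous ones. If $n\geq KT$, the last incomplete period contributes at most $1/K$ to $\mathcal{R}_n$. Finally, $5/K\leq\varepsilon$ and $KT=(m/\varepsilon)^{O(1/\varepsilon)}$. $\hfill\Box$

\section{Below the threshold: an exponential lower bound}\label{sec:lower}

In the games of this section, the optimist likes an action when certain rare signals are present, because they make a favorable action of Player~2 plausible. The pessimist likes it when certain other signals are absent. By section~\ref{sec:upper}, Player~1 can satisfy either of them. We will arrange that on most types some action satisfies both, but that Player~1 could only play it by guessing a random label before it is shown.

\subsection{From marks to games}

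\begin{definition}
A marked system consists of a finite set $I$ and, for each $i\in I$, a bonus $h_i$ and a finite, possibly empty, set $H_i$ of penalties. All these bonuses and penalties are distinct and form a set $H$. Each $h\in H$ owns a nonempty finite set $E_h$ of marks. The sets $E_h$ are disjoint and their union is $E$.
\end{definition}

For $w\in\R_+^E$ and $x\in\Delta(I)$, define
\[
c_h(w)=\min_{e\in E_h}w(e),\qquad c_i^+(w)=c_{h_i}(w),\qquad c_i^-(w)=\sum_{h\in H_i}c_h(w),
\]
\[
g_i(w)=c_i^+(w)-c_i^-(w),\qquad g^*(w)=\max_{i\in I}\big[\min\{1,c_i^+(w)\}-c_i^-(w)\big],
\]
\[
\Gamma(x,w)=g^*(w)-\sum_{i\in I}x_i\max\{g_i(w),0\}.
\]
In words, a bonus or a penalty is active to the extent that all its marks are present. The next lemma turns $\Gamma$ into a lower bound on regret.

\begin{lemma}\label{embedding}
Consider a marked system, $F\geq1$, a finite set $\Omega\subset[0,F]^E$, $\eta\in(0,1/2]$ and $\alpha\in[0,1]$. There are two games in which Player~1 has action set $I$, the signals do not depend on his action, and the size is bounded by a fixed polynomial in $|E|$, $|\Omega|$, $F$ and $1/\eta$. Each has an affine map $w\mapsto\mu[w]$ from $[0,F]^E$ to $\mathcal{S}$ that sends the elements of $\Omega$ to flags of pure actions. For all $x$ and $w$,
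\begin{align*}
r(x,\mu[w])&\geq\alpha(1-\alpha)\big(\Gamma(x,w)-2\eta\big)&&\mbox{in the first game,}\\
r(x,\mu[w])&\geq\Gamma(x,w)/(8F|E|)&&\mbox{in the second.}
\end{align*}
\end{lemma}
\textbf{Proof: } Let $S=E\cup\{*\}$ and $\kappa=\eta/(F|E|)$. For $w\in[0,F]^E$, let $\nu[w]\in\Delta(S)$ give probability $\kappa w(e)$ to each $e\in E$. The remaining probability, which is at least $1-\eta$, goes to $*$. We identify a flag with its common component in $\Delta(S)$. We set $\mu[w]=\nu[w]$ in the first game, and $\mu[w]=\nu[\lambda w]$ with $\lambda=1/(2F|E|)$ in the second.

Player~2 has \emph{plain} and \emph{hidden} actions. There is a plain action for each $s\in S$, which sends $s$ with probability one, and a plain action for each $w\in\Omega$, with flag $\mu[w]$. Every plain action pays the same amount $\rho_0$ against every $i$. The hidden actions are the elements $h\in H$, with flags $\nu[\one_{E_h}]$.

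A vector $z\in\R_+^H$ is the hidden part of some $y\in\mathbf{s}^{-1}(\nu)$ if and only if $\sum_hz_h\nu[\one_{E_h}]\leq\nu$, that is,
\begin{equation}\label{feasible}
\kappa z_h\leq\min_{e\in E_h}\nu(e)\quad\forall h\in H,\qquad\sum_{h\in H}z_h\big(1-\kappa|E_h|\big)\leq\nu(*).
\end{equation}
Call this set $Z(\nu)$. The corresponding payoff is
\[
\rho(x,y)=\rho_0+\sum_{h\in H}z_h\big(\rho(x,h)-\rho_0\big).
\]
All the coefficients of $z$ in (\ref{feasible}) are at least $\kappa$, and the sets $E_h$ are disjoint. So any $z\in Z(\nu)$ can be brought into $Z(\nu')$ by lowering its coordinates by at most $\|\nu-\nu'\|_1/\kappa$ in total. Hence $W(x,\cdot)$ and $O(x,\cdot)$ are $\sqrt{|S|}/\kappa$-Lipschitz. As $|I|\leq|H|\leq|E|$, the size is as claimed. Note also that
\begin{equation}\label{sandwich}
\{0\leq z\leq c(w),\ \|z\|_1\leq1-\eta\}\subset Z(\nu[w])\subset\{0\leq z\leq c(w),\ \|z\|_1\leq1\},
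\end{equation}
where $c(w)=(c_h(w))_{h\in H}$.

\medskip
\emph{First game.} Let $\rho_0=\alpha$. Let $\rho(i,h)$ be $1$ if $h=h_i$, $0$ if $h\in H_i$, and $\alpha$ otherwise. With maxima over $z\in Z(\nu[w])$, put
\[
\Phi^+(x)=\max_z\sum_ix_iz_{h_i},\qquad\Phi^-(x)=\max_z\sum_ix_i\sum_{h\in H_i}z_h.
\]
Lowering coordinates preserves (\ref{feasible}). Thus $O=\alpha+(1-\alpha)\Phi^+$ and $W=\alpha-\alpha\Phi^-$, so that
\[
G_\alpha(x,\mu[w])=\alpha+\alpha(1-\alpha)\big(\Phi^+(x)-\Phi^-(x)\big).
\]
For a pure action $i$, (\ref{sandwich}) gives $\Phi^+(i)\geq\min\{1,c_i^+(w)\}-\eta$ and $\Phi^-(i)\leq c_i^-(w)$. So the maximum of $\Phi^+-\Phi^-$ is at least $g^*(w)-\eta$.

For any $x$, let $z$ attain $\Phi^+(x)$. By (\ref{sandwich}), some element of $Z(\nu[w])$ puts total weight $(1-\eta)\min\{z_{h_i},c_i^-(w)\}$ on $H_i$ for every $i$. Therefore
\[
\Phi^+(x)-\Phi^-(x)\leq\eta+\sum_ix_i\max\{z_{h_i}-c_i^-(w),0\}\leq\eta+\sum_ix_i\max\{g_i(w),0\},
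\]
which proves the first inequality.

\medskip
\emph{Second game.} Let $\rho(i,h)$ be $1$ if $h=h_i$, $0$ if $h\in H_i$, and $1/2$ otherwise. Let $\rho_0=0$ if $\alpha\geq1/2$, and $\rho_0=1$ otherwise. Since $\lambda\|c(w)\|_1\leq1/2$, (\ref{sandwich}) shows that $Z(\mu[w])$ is the box $\{0\leq z\leq\lambda c(w)\}$. If $\rho_0=0$, then $W=0$ and $O$ is attained at $z=\lambda c(w)$. If $\rho_0=1$, then $O=1$ and $W$ is attained at $z=\lambda c(w)$. In both cases, up to a term that does not depend on $x$,
\[
G_\alpha(x,\mu[w])=\max\{\alpha,1-\alpha\}\,\frac\lambda2\sum_ix_ig_i(w).
\]
Hence $r(x,\mu[w])\geq\frac\lambda4\big(\max_ig_i(w)-\sum_ix_ig_i(w)\big)\geq\frac\lambda4\Gamma(x,w)$. $\hfill\Box$

\subsection{Tests on a tree}
Fix $D\geq2$ and $\eta\in(0,1/2]$. We identify a stage $t\leq2^D$ with the binary expansion $(t_1,\dots,t_D)$ of $t-1$, most significant digit first, and we write $t|k$ for its prefix of length $k$. A \emph{node} of depth $k$ is a word $v\in\{0,1\}^k$, identified with the interval of stages that have this prefix. Each node $v$ of depth less than $D$ carries a label $\xi_v\in\{1,\dots,A\}$, where $A=\lceil4D^2/\eta\rceil$. This label will only be visible during the second half of $v$.

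Random trees of this kind underlie the lower bounds of \cite{DDFG,PR,Peng,Tang}. The difficulty here is to control all $2^D$ nodes with polynomially many actions, without dividing the regret by the number of levels. We hash the nodes into buckets, and we use the binary digits to certify that a bucket essentially contains one node. This device comes from the detection of frequent items in data streams (see Cormode and Muthukrishnan~\cite{CM}).

Let $q$ be a prime between $D^3/\eta$ and $2\lceil D^3/\eta\rceil$. For $\gamma\in\mathbb{F}_q$ and a node $v$ of depth $k$, let $\chi_\gamma(v)=\sum_{d=1}^kv_d\gamma^{d-1}\in\mathbb{F}_q$. Two distinct nodes of the same depth have the same image for fewer than $D$ values of $\gamma$. A \emph{test} is an element
\[
i=(k,\gamma,f,a)\in I_1=\{0,\dots,D-1\}\times\mathbb{F}_q\times\mathbb{F}_q\times\{1,\dots,A\}.
\]
Its bucket is $T_i=\{t:\chi_\gamma(t|k)=f\}$. We also define
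\begin{align*}
T_{i,0,0}&=\{t\in T_i:\ t_{k+1}=0\},\\
T_{i,0,1}&=\{t\in T_i:\ t_{k+1}=1,\ \xi_{t|k}=a\},\\
T_{i,d,b}&=\{t\in T_i:\ t_d=b\}\qquad(1\leq d\leq k,\ b\in\{0,1\}),\\
Y_i&=\{t:\ t_{k+1}=0,\ \xi_{t|k}=a\}.
\end{align*}
Thus $Y_i$ is the set of stages at which $a$ is a correct guess of a label that is not yet visible. For a probability $\pi$ on the stages, let
\[
\varphi_i^+(\pi)=2D\min_b\pi(T_{i,0,b}),\qquad\varphi_i^-(\pi)=2D\sum_{d=1}^k\min_b\pi(T_{i,d,b}).
\]

\begin{lemma}\label{tree}
For every choice of the labels:
\begin{enumerate}
\item[i)] if $\pi$ is uniform on a set of at least two stages, some test $i$ satisfies $\varphi_i^+(\pi)\geq1$ and $\varphi_i^-(\pi)\leq2\eta$;
\item[ii)] for every $\pi$ and every test $i$, $\varphi_i^+(\pi)-\varphi_i^-(\pi)\leq2D\,\pi(Y_i)$.
\end{enumerate}
\end{lemma}
\textbf{Proof: } i) Walk down from the root, always into the heavier half. If each of the $D$ discarded halves had mass less than $1/(2D)$, the final stage would have mass more than $1/2$, which is impossible. So some node $v$, of depth $k<D$, has two halves of mass at least $1/(2D)$.

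The average over $\gamma$ of $\pi\{t\notin v:\chi_\gamma(t|k)=\chi_\gamma(v)\}$ is at most $D/q$. Choose $\gamma$ for which this mass is at most $D/q$, and let $i=(k,\gamma,\chi_\gamma(v),\xi_v)$. The sets $T_{i,0,0}$ and $T_{i,0,1}$ contain the two halves of $v$, so $\varphi_i^+(\pi)\geq1$. For each $1\leq d\leq k$, the set $T_{i,d,1-v_d}$ lies in $T_i\setminus v$. So $\varphi_i^-(\pi)\leq2D^3/q\leq2\eta$.

ii) Let $i=(k,\gamma,f,a)$. For $1\leq d\leq k$, let $v_d$ be a value of $b$ that maximizes $\pi(T_{i,d,b})$. This defines a node $v$ of depth $k$, and a union bound gives $2D\,\pi(T_i\setminus v)\leq\varphi_i^-(\pi)$. If $\xi_v\neq a$, then $T_{i,0,1}\subset T_i\setminus v$. If $\xi_v=a$, then $T_{i,0,0}\subset Y_i\cup(T_i\setminus v)$. The inequality follows in both cases. $\hfill\Box$

\subsection{From tests to marks}
Showing at stage $t$ all the sets $T_{i,d,b}$ that contain $t$ would require exponentially many pure actions of Player~2. He will instead report on a single set, drawn at random. This is accurate on large types, and two additional families of marks take care of the small ones.

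\begin{proposition}\label{sequence}
There are a marked system, $F\geq1$, a finite set $\Omega\subset[0,F]^E$ and a random sequence $(w_t)_{t\leq2^D}$ in $\Omega$ with the following properties. The numbers $|E|$, $|\Omega|$ and $F$ are at most $(D/\eta)^{O(1)}$. If Player~1 chooses $l_t$ from $w_1,\dots,w_{t-1}$, his own past types and actions, and independent randomness, then for every $n\leq2^D$:
\[
\E\Big[\sum_l|N_n(l)|\;\Gamma\big(\overline{\imath}_n(l),\overline w_n(l)\big)\Big]\geq(1-6\eta)\,n,
\]
where $\overline w_n(l)$ is the average of $w_t$ on $N_n(l)$.
\end{proposition}
\textbf{Proof: } \emph{The system.} Let $E_1$ be the set of triples $e=(i,d,b)$, where $i$ is a test of some depth $k$, $0\leq d\leq k$ and $b\in\{0,1\}$. To each of them corresponds a set of stages $T_e$. Let
\[
n_0=\big\lceil(2D|E_1|^2/\eta)^2\big\rceil,\qquad n_1=\big\lceil(n_0^2/\eta)^2\big\rceil.
\]
Let $I_2$ be a new set of $\lceil2Dn_1/\eta\rceil$ elements, and $I=I_1\cup I_2$.
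\begin{itemize}
\item A test $i\in I_1$ of depth $k$ has $k$ penalties, and the $d$-th one owns the marks $(i,d,0)$ and $(i,d,1)$. Its bonus owns $(i,0,0)$, $(i,0,1)$ and $n_0$ \emph{counting marks} $(i,u)$, $1\leq u\leq n_0$.
\item An action $i\in I_2$ has no penalty. Its bonus owns a single mark, also denoted by $i$.
\end{itemize}

\emph{The sequence.} Draw all the labels $\xi_v$ and, for every stage $t$, elements $e_t\in E_1$, $u_t\in\{1,\dots,n_0\}$ and $\zeta_t\in I_2$. All these draws are uniform and independent. Put
\begin{align*}
w_t(e)&=2D|E_1|\,\one\{e=e_t,\ t\in T_e\}&&(e\in E_1),\\
w_t(i,u)&=n_0\,\one\{u=u_t\}&&(i\in I_1,\ u\leq n_0),\\
w_t(i)&=n_1\,\one\{i=\zeta_t\}&&(i\in I_2).
\end{align*}
These vectors lie in a fixed set $\Omega$ of at most $(|E_1|+1)\,n_0|I_2|$ elements, and we can take $F=n_1$. All the parameters are polynomial in $D/\eta$.

\medskip
\emph{Sampling errors.} Fix $n$. Write $N(l)=N_n(l)$ and $\overline w_l=\overline w_n(l)$, and let $\pi_l$ be uniform on $N(l)$. Define
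\[
\Delta_1(l)=\sum_{e\in E_1}\big|\overline w_l(e)-2D\pi_l(T_e)\big|,\qquad
\Delta_2(l)=\sum_{u\leq n_0}\big|n_0\,\pi_l\{t:u_t=u\}-1\big|.
\]
Consider variables $X_t$, determined by the labels and the draws up to stage $t$, with $|X_t|\leq\beta$. Suppose that $X_t$ has mean zero given the labels, the past and $l_t$. By orthogonality, $\E\sum_l(\sum_{t\in N(l)}X_t)^2\leq\beta^2n$. At most $n/n'$ types have $n'$ stages or more, so the Cauchy--Schwarz inequality gives
\[
\E\sum_{l:|N(l)|\geq n'}\Big|\sum_{t\in N(l)}X_t\Big|\leq\frac{\beta n}{\sqrt{n'}}.
\]
Apply this to each $w_t(e)-2D\one\{t\in T_e\}$ with $\beta=2D|E_1|$, and to each $n_0\one\{u_t=u\}-1$ with $\beta=n_0$. By the choice of $n_0$ and $n_1$,
\begin{equation}\label{noise}
\E\sum_{l:|N(l)|\geq n_0}|N(l)|\Delta_1(l)\leq\eta n,\qquad
\E\sum_{l:|N(l)|\geq n_1}|N(l)|\Delta_2(l)\leq\eta n.
\end{equation}

\emph{Some action is good.} Suppose that $|N(l)|<n_1$ and take any $t\in N(l)$. The action $i=\zeta_t$ has $c_i^+(\overline w_l)\geq1$ and no penalty, so $g^*(\overline w_l)\geq1$. If $|N(l)|\geq n_1$, the test given by Lemma~\ref{tree}~i) shows that
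\[
g^*(\overline w_l)\geq1-2\eta-\Delta_1(l)-\Delta_2(l).
\]
Since $n_1\geq n_0$, (\ref{noise}) yields
\begin{equation}\label{good}
\E\sum_l|N(l)|\,g^*(\overline w_l)\geq(1-4\eta)\,n.
\end{equation}

\emph{The actions played are not good.} Define $\psi_t\in\R_+^I$ by
\[
\psi_t(i)=2D\,\one\{t\in Y_i\}\quad(i\in I_1),\qquad\psi_t(i)=n_1\one\{\zeta_t=i\}\quad(i\in I_2).
\]
By the choice of $A$ and $|I_2|$, $\E[\psi_t(i)]\leq\eta/(2D)$ for every $i$.

If $i\in I_2$, then $g_i(\overline w_l)$ is the average of $\psi_t(i)$ on $N(l)$. If $i\in I_1$ and $|N(l)|<n_0$, some counting mark is absent, so $g_i(\overline w_l)\leq0$. If $i\in I_1$ and $|N(l)|\geq n_0$, Lemma~\ref{tree}~ii) gives
\[
g_i(\overline w_l)\leq\varphi_i^+(\pi_l)-\varphi_i^-(\pi_l)+\Delta_1(l)\leq2D\,\pi_l(Y_i)+\Delta_1(l).
\]
Using (\ref{noise}) again, we get
\begin{equation}\label{bad}
\E\sum_l|N(l)|\sum_i\overline{\imath}_n(l)[i]\max\{g_i(\overline w_l),0\}\leq\eta n+\sum_{t\leq n}\E\big\langle\overline{\imath}_n(l_t),\psi_t\big\rangle.
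\end{equation}

The vector $\overline{\imath}_n(l_t)$ depends on what happens after stage $t$, so we bound it by one that does not. Without changing the law of the play, draw in advance, for each type $l$, an i.i.d.\ sequence $\iota_1(l),\iota_2(l),\dots$ of law $x(l)$, and play $\iota_p(l)$ at the $p$-th use of $l$. Then, coordinate by coordinate,
\[
\overline{\imath}_n(l)\leq\widehat x(l):=\sum_{p=1}^n\frac{\iota_p(l)}{p},\qquad\mbox{and}\qquad\|\widehat x(l)\|_1\leq1+\ln n\leq2D.
\]
The vector $\widehat x(l_t)$ is a function of $w_1,\dots,w_{t-1}$ and of randomness independent of the draws that define $(w_t)$. The vector $\psi_t$ is a function of $\zeta_t$ and of the labels of the nodes whose first half contains $t$. The label of a node affects the sequence only on the second half of that node. Hence $\psi_t$ and $\widehat x(l_t)$ are independent, and $\E\langle\widehat x(l_t),\psi_t\rangle\leq\eta$.

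The right-hand side of (\ref{bad}) is therefore at most $2\eta n$. Subtracting (\ref{bad}) from (\ref{good}) proves the proposition. $\hfill\Box$

\bigskip
\textbf{Proof of Theorem \ref{main} ii) and iii): } Apply Lemma~\ref{embedding} to the system of Proposition~\ref{sequence}. At each stage $t\leq2^D$, let Player~2 play the plain action $w_t$. The signal of that stage is a function of $w_t$ and of independent noise. So Proposition~\ref{sequence} applies to every strategy of Player~1, even if the past actions of Player~2 are revealed. Since $\mu[\cdot]$ is affine, $\overline\mu_n(l)=\mu[\overline w_n(l)]$.

In the first game, take $\eta=\varepsilon/8$. The size is $(D/\varepsilon)^{O(1)}$, and for every $n\leq2^D$,
\[
\E[\mathcal{R}_n]\geq\alpha(1-\alpha)(1-8\eta)=(1-\varepsilon)\,\alpha(1-\alpha).
\]
In the second game, take $\eta=1/12$. The size is $D^{O(1)}$, and for every $n\leq2^D$ we have $\E[\mathcal{R}_n]\geq1/(16F|E|)\geq D^{-O(1)}$. $\hfill\Box$

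\section*{Concluding remarks}
It is observed in \cite{Perchet10}, Section 3.4, that the passage from internal to external consistency rests on the convexity of $W$ and does not carry over to $O$. At a fixed accuracy, Theorem~\ref{main} shows that the concavity of $O$ serves as well as the convexity of $W$ for making the internal regret small in polynomially many stages. The exponential cost appears when the two are added.

The threshold $\alpha(1-\alpha)$ is exact, but the numbers of stages on its two sides are not. We have not optimized the exponent in $\exp(m^{\Omega(1)})$, and we do not know whether the exponent $1/\varepsilon$ in part i) is optimal. Our lower bounds concern the regret defined through the evaluation function, and not the variant in terms of actual payoffs of \cite{Perchet10}, Section 3.3. It would also be interesting to find the threshold of a general increasing function of $W$ and $O$.

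\end{document}
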